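\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{\overline{g}^{\,*}}

\title{Auxiliary functions near an equilibrium: Sharp convergence rates for stochastic systems via the moment Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

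\begin{abstract}
Polynomial auxiliary functions give upper bounds on the stationary averages of a stochastic system, and the bounds become sharp as the degree $\alpha$ grows. We determine how fast this happens for a class of Markov chains, in any dimension, whose noise vanishes at an equilibrium. For nonnegative observables that vanish there, the answer depends only on the second root $z$ of the moment Lyapunov exponent. The error has exact order $\alpha^{-|z|}$ if $z<0$ or $0<z<2$, has exact order $1/\log\alpha$ at the stochastic bifurcation $z=0$, and vanishes at a finite degree if $z>2$. For the stochastic logistic map studied by Bramburger and Fantuzzi, the bounds approach the conjectured value $1/4$ with an error of order $1/\alpha$ that is never below $1/(4\alpha)$. The conjectured cause of this slow convergence, that finitely many moments do not determine the noise, accounts for only $O(\alpha^{-2}\log\alpha)$ of the error.
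\end{abstract}

\section{Introduction}

Since Lyapunov, statements about all trajectories of a dynamical system have been proved by exhibiting one function whose Lie derivative obeys a pointwise inequality. If $\Lie$ generates a Markov process and an \emph{auxiliary function} $V$ satisfies $g+\Lie V\le U$, then no stationary average of $g$ exceeds $U$. For polynomial systems, one can optimize over $V$ of degree $\alpha$ by sum-of-squares (SOS) programming \cite{CGHP,FGHC,Kuntz}. On compact sets the resulting bounds converge to the largest stationary average as $\alpha\to\infty$ \cite{TGD,KHM}. Bramburger and Fantuzzi \cite{BF} showed that the computation can also be run on data, with $\Lie$ estimated by extended dynamic mode decomposition (EDMD).

Such a computation has two sources of error. The first is the estimation of $\Lie$, for which there are convergence theorems \cite{BF} and finite-data rates \cite{Fassler}. The second is the finite degree, which no amount of data removes. Rates in the degree are known for static polynomial optimization (see, e.g., \cite{HS}) and for optimal control, volume and exit problems \cite{KHJ,STL}. The general method of \cite{STL} bounds the error from above by approximating a sufficiently regular optimizer. For stationary averages, however, the convergence proofs in \cite{TGD,KHM} give no rate, and we know of no matching upper and lower estimates.

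An example in \cite[\S6.3]{BF} shows that the second error can be large. For a logistic map with a uniformly distributed parameter, the bound on the mean state is still $0.2736$ at degree $14$, whereas simulations give $1/4$. The authors conjectured that the bounds tend to $1/4$. They also conjectured that convergence is slow because a degree-$\alpha$ auxiliary function sees only the first $\alpha$ moments of the noise.

In this work we ask which property of the dynamics sets the rate. The answer lies at the equilibrium $x=0$, even when it is unstable and does not maximize the average. Let $\Lambda(p)$ be the \emph{moment Lyapunov exponent} \cite{Arnold}, that is, the exponential growth rate of $\E|X_t|^p$ under the linearized dynamics. This convex function vanishes at $p=0$ and at a second point $z$, called the stability index \cite{AK}. The equilibrium repels if $z<0$ and attracts if $z>0$. It is classical that $z$ governs power laws of invariant measures \cite{Kesten,BS,Baxendale}. We show that it also governs the accuracy of polynomial auxiliary functions.

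We make two contributions. First, Theorem~\ref{thm:main} gives the exact order of the error in any dimension: $\alpha^{-|z|}$ on both sides of the bifurcation, $1/\log\alpha$ at the bifurcation, and zero once $z>2$. The lower estimates hold for every polynomial, whatever certificate of positivity is used. The upper estimates for $z\le0$ cannot be obtained by uniform approximation, because the natural optimizer is unbounded. Second, we settle both conjectures about the logistic map. The limit is $1/4$ and the error has order $1/\alpha$, but the unknown moments of the noise explain a vanishing fraction of it (Theorem~\ref{thm:moments}).

Section~\ref{s:motivation} exhibits the mechanism on the logistic map. Section~\ref{s:setup} describes the class of systems, and Section~\ref{s:rates} proves the rates. Section~\ref{s:examples} returns to logistic models, one of which is solved exactly, and Section~\ref{s:conclusion} lists what remains open.

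\section{A motivating example}\label{s:motivation}

For a Markov chain $X_t$ on a compact set $S$, let $\K\varphi(x)=\E[\varphi(X_1)\mid X_0=x]$ be the Koopman operator and let $\Lie=\K-I$. Write $\mu(\varphi)=\int\varphi\,d\mu$. Given a polynomial $g$, set
\begin{equation*}
\gs:=\sup_{\mu\text{ stationary}}\mu(g),\qquad
U_\alpha:=\inf_{\deg V\le\alpha}\ \max_{S}\,(g+\Lie V).
\end{equation*}
Stationary distributions annihilate $\Lie V$, so $U_\alpha\ge\gs$.

The example of \cite{BF} has $S=[0,1]$, $g(x)=x$, and $b=4$ in the family
\begin{equation}\label{e:logistic}
X_{t+1}=\lambda_tX_t(1-X_t),\qquad \lambda_t\text{ independent and uniform on }[0,b].
\end{equation}
Its Koopman operator is
\begin{equation}\label{e:logK}
\K\varphi(x)=\M\varphi(w),\qquad w:=bx(1-x),\qquad \M\varphi(w):=\frac1w\int_0^w\varphi .
\end{equation}
For $b=4$ the distribution $d\mu=\frac2\pi\sqrt{(1-x)/x}\,dx$, which has mean $1/4$, is stationary \cite{CL}. Indeed, $w$ has the arcsine law under $\mu$, and $\int_x^1 w^{-3/2}(1-w)^{-1/2}dw=2\sqrt{(1-x)/x}$.

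\begin{theorem}\label{thm:exact}
For $b=4$ and every $\alpha\ge1$ we have $U_\alpha\ge\frac14+\frac1{4\alpha}$, with equality for $\alpha=1,2,4$.
\end{theorem}

\begin{proof}
Suppose $R=U-x-\Lie V\ge0$ on $[0,1]$ and $\deg V\le\alpha$. Then $R(0)=U$, $\mu(R)=U-\frac14$ and $\deg R\le2\alpha$. By the Markov--Luk\'acs theorem, $R=P^2+x(1-x)Q^2$ with $\deg P\le\alpha$. If $x=\sin^2\theta$, the polynomials $\cos((2i+1)\theta)/\cos\theta$ are orthonormal for $\mu$ and equal $1$ at $x=0$. The Cauchy--Schwarz inequality gives
\[
U=P(0)^2\le(\alpha+1)\,\mu(P^2)\le(\alpha+1)\left(U-\tfrac14\right),
\]
which is the stated bound. For equality, take $V=x$, $x+\frac12w$ and $x+2w-w^2$. By \eqref{e:logK}, the corresponding $R$ are $\frac12(1-w)$, $\frac1{24}(3-4w)^2$ and $\frac1{80}(5-20w+16w^2)^2$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The bound of Theorem~\ref{thm:exact} and the values computed in \cite{BF} with the exact Lie derivative.}
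\smallskip
\begin{tabular}{lccccccc}
\toprule
$\alpha$&2&4&6&8&10&12&14\\
\midrule
$U_\alpha$&0.3750&0.3125&0.3069&0.2829&0.2816&0.2765&0.2736\\
$\frac14+\frac1{4\alpha}$&0.3750&0.3125&0.2917&0.2813&0.2750&0.2708&0.2679\\
\bottomrule
\end{tabular}
\end{table}

No auxiliary function can change $R$ at the equilibrium. A nonnegative polynomial cannot have an arbitrarily narrow peak there, and the stationary distribution gives the peak positive weight. The least possible weight, here $1/(\alpha+1)$, is the Christoffel function of $\mu$ at the equilibrium. (See \cite{Lasserre} for a different role of this function in SOS hierarchies.)

\section{A class of stochastic systems}\label{s:setup}

We now describe systems for which this is the dominant obstruction. Throughout, $c$ and $C$ are positive constants that may depend on the system, on $g$ and on fixed exponents, but not on the state, the degree or the scale $\delta$. We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$.

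\subsection{General framework}

Let $S=[-1,1]^d$. Functions on $S$ are also viewed as periodic functions of $\theta\in\mathbb R^d$ through $x_i=\cos\theta_i$, and $\Delta_h\varphi(\theta)=\varphi(\theta+h)-\varphi(\theta)$.

\begin{assumption}[Polynomial dynamics with an equilibrium]\label{a:poly}
For some integer $q\ge1$, $\K$ maps polynomials of each degree $\alpha$ to polynomials of degree at most $q\alpha$. There is a function $r\ge0$ on $S$, Lipschitz in $\theta$, such that $r\asymp|x|$ on a ball $\{|x|\le a\}$ with $0<a<1$, and $|X_1|\le Cr(X_0)$ almost surely. The set $S^*=\{r>0\}$ is dense and almost surely forward invariant.
\end{assumption}

Usually $r=|x|$. The extra freedom accommodates points that map to the equilibrium, such as $x=1$ in \eqref{e:logistic}.

\begin{assumption}[Moment Lyapunov exponent]\label{a:lyap}
There are $p_0<0$ and a differentiable, strictly convex function $\Lambda$ on $(p_0,\infty)$ with roots $0$ and $z$, where $z=0$ means that $\Lambda'(0)=0$. There are Borel functions $H_p\asymp r^p$, for $p>p_0$, and $\ell=\log r+O(1)$ on $S^*$ such that
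\[
\K H_p=e^{\Lambda(p)}H_p+O(r^{p+1}),\qquad \Lie\ell=\Lambda'(0)+O(r).
\]
\end{assumption}

We will repeatedly use two consequences of these assumptions:
\begin{equation}\label{e:basic}
r(X_1)\le Cr(X_0)\ \text{ almost surely},\qquad \K r^p\le Cr^p\ \text{ for each }p>p_0 .
\end{equation}

\begin{assumption}[Nondegenerate noise]\label{a:noise}\leavevmode
\begin{enumerate}[a),noitemsep,topsep=0.5ex]
\item For each $M>1$ there are $n$ and $c$ such that, from every $x\in S^*$, the law of $X_n$ dominates $c|y|^{-d}dy$ on $\{r(x)/M\le|y|\le\min(Mr(x),a)\}$.
\item If $z<2$, there are integers $j,k\ge1$ and numbers $s>|z|$ and $0<\eta<\min(s,-p_0)$ with the following property. If $p=\pm\eta$ or $p=z>0$, and $|\varphi|\le r^p$ on $S^*$, then
$|\Delta_h^k\K^j\varphi|\le Cr^{p-s}|h|^s$ for $|h|\le cr$.
\item If $1\le z<2$, every transition law is symmetric under $y\mapsto-y$.
\end{enumerate}
\end{assumption}

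Parts a) and b) say that the noise spreads and smooths on the scale $r$. Part c) is used only in the lower estimate.

\subsection{Two families of examples}

\begin{example}[Multiplicative matrix noise]
Let $X_{t+1}=A_tF(X_t)$. The matrices $A_t$ are independent with a common smooth, even density that is compactly supported in $GL_d(\mathbb R)$ and positive on the orthogonal group. The map $F(x)=x+O(|x|^2)$ is polynomial, $0<|F(x)|\le|x|$ on $S\setminus\{0\}$, and $A_tF(S)\subset S$. One such map is $F(x)=x(1-|x|^2/(2d))^n$ with $n$ large. Assumption~\ref{a:poly} holds with $r=|x|$.

For $y\ne0$, the vector $A_ty$ has a density $\mathsf k(y,y')$ that is smooth, jointly homogeneous of degree $-d$, and zero unless $|y'|\asymp|y|$. For some $\beta>1$ it exceeds $c|y|^{-d}$ when $\beta^{-2}\le|y'|/|y|\le\beta^2$. On functions homogeneous of degree $p$, the linearized Koopman operator is therefore an integral operator on the sphere with a smooth positive kernel. By the Perron--Frobenius theorem it has a simple leading eigenvalue $e^{\Lambda(p)}$ and a smooth positive eigenfunction $H_p$, both analytic in $p$, with $H_0=1$. The function $\Lambda(p)=\lim t^{-1}\log\E|A_t\cdots A_1y|^p$ is convex and tends to $+\infty$ as $p\to\pm\infty$. Since $\K H_p=e^{\Lambda(p)}H_p\circ F$, Assumption~\ref{a:lyap} holds with $\ell=\partial_pH_p|_{p=0}$.

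Choose $a$ so that $|F(x)|\ge|x|/\beta$ for $|x|\le a$. With probability at least $c$, a fixed number of steps brings the chain into this ball while changing its norm by a bounded factor. Inside the ball, each step has density at least $c|y|^{-d}$ on $\beta^{-1}\le|y|/|x|\le\beta$. Iterating gives Assumption~\ref{a:noise}a). Differentiating $\mathsf k(F(x),y)$ in $x$ gives b) with $j=1$ and any integer $s=k>|z|$, and c) holds because the density is even.
\end{example}

\begin{example}[Logistic maps]\label{ex:logistic}
Consider \eqref{e:logistic} with $2<b\le4$. To move the equilibrium to the interior, set $\xi_t=\pm\sqrt{X_t}$ with independent fair signs. The Koopman operator of $\xi_t$ kills odd functions and acts on even ones by \eqref{e:logK}. Averaging over $\pm\xi$ shows that the degree-$2\alpha$ bound for $\xi^2$ equals the degree-$\alpha$ bound for $x$.

Put $\xi=\cos\theta$ and $r=\sqrt{x(1-x)}=\frac12|\sin2\theta|$, so $w=br^2$. Assumptions~\ref{a:poly} and \ref{a:noise}c) are immediate. For $p>-2$,
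\[
\K r^p=\frac{w^{p/2}}{1+p/2}\,(1+O(w)),\qquad \K\log r=\tfrac12(\log w-1)+O(w).
\]
Thus Assumption~\ref{a:lyap} holds with $H_p=r^p$, $\ell=\log r$ and
\begin{equation}\label{e:logLambda}
\Lambda(p)=\tfrac p2\log b-\log\left(1+\tfrac p2\right).
\end{equation}

Choose $\beta>1$ and $a\le\frac12$ with $b(1-a^2)\ge\beta^2$. If $y\le a^2$ and $y/\beta\le x\le y$, then $\beta y\le w\le by$. Hence one step maps the uniform law on $[0,y]$ to a law dominating $c$ times the uniform law on $[0,\min(\beta y,a^2)]$. Since $X_1$ is uniform on $[0,w]$, iteration gives Assumption~\ref{a:noise}a).

For b), fix $\eta\in(0,1)$ with $2-\eta>|z|$, which is possible because $-1\le z<2$. Let $\varphi$ be even with $|\varphi|\le r^p$ and $p\ge-\eta$. We use
\begin{equation}\label{e:Mder}
w(\M\varphi)'=\varphi-\M\varphi,\qquad w(\M\varphi)''=\varphi'-2(\M\varphi)' .
\end{equation}
The first identity gives $|(\M\varphi)'|\le Cw^{p/2-1}(1-w)^{-\eta/2}$. As $1-w\ge(1-2x)^2=\cos^22\theta$, the function $\psi=\K\varphi$ satisfies $|\psi|\le Cr^p$ and $|d\psi/dx|\le Cr^{p-2}$. Applying \eqref{e:Mder} to $\psi$ gives $|(\M\psi)''|\le Cw^{p/2-2}(1-w)^{-1-\eta/2}$. Since $(\partial_\theta w)^2\le16w(1-w)$, the derivative $\partial_\theta\K^2\varphi$ is locally absolutely continuous where $r>0$, and
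\[
|\partial_\theta^2\K^2\varphi|\le Cr^{p-2}|\cos2\theta|^{-\eta}.
\]
Integrating twice yields b) with $j=k=2$ and $s=2-\eta$.
\end{example}

\section{Convergence rates}\label{s:rates}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:poly}--\ref{a:noise} hold. Let $g$ be a nonzero polynomial with $g\ge0$ on $S$ and $g(0)=0$. For all sufficiently large $\alpha$,
\[
U_\alpha-\gs\ \asymp\
\begin{cases}
\alpha^{-|z|}&\text{if }z<0\text{ or }0<z<2,\\
1/\log\alpha&\text{if }z=0,
\end{cases}
\qquad\text{and}\qquad U_\alpha=\gs\ \text{ if }z>2 .
\]
Here $\gs>0$ if $z<0$, and $\gs=0$ in the other cases.
\end{theorem}

\begin{remark}
For the logistic map, $U_\alpha$ is exactly the value of the SOS program in \cite{BF}, by the Markov--Luk\'acs theorem. In higher dimensions the lower estimates apply to every SOS strengthening, while the upper estimates concern only the degree of $V$ and not that of the SOS multipliers.
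\end{remark}

The proof has three parts.
\begin{enumerate}[noitemsep]
\item Section~\ref{ss:measure} constructs an invariant measure on $S^*$, which is infinite if $z\ge0$.
\item Section~\ref{ss:lower} integrates against it to prove the lower estimates.
\item Sections~\ref{ss:approx}--\ref{ss:unstable} construct polynomials that match them.
\end{enumerate}
The hypotheses of the theorem are in force throughout. They imply $g\le C|x|^2$, so $\K g\le Cr^2$.

\subsection{An invariant measure}\label{ss:measure}

Following the approach of \cite{BS,Baxendale} for diffusions, we correct the eigenfunctions of the linearization to obtain sub- and supersolutions. Let $u$ be $H_z$, $\ell$ or $-H_z$ according as $z>0$, $z=0$ or $z<0$. Then $\Lie u=O(r^{z+1})$. Fix $\gamma\in(0,1)$ with $z+\gamma\ne0$, and with $z+\gamma\le2$ if $z<2$. Since $\Lambda(z+\gamma)\neq0$, adding small multiples of $H_{z+\gamma}$ to $u$ gives functions $u_\pm$ with
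\begin{equation}\label{e:upm}
\pm\Lie u_\pm\ge cr^{z+\gamma}\quad\text{for small }r .
\end{equation}
They satisfy $zu_\pm\asymp r^z$ if $z\ne0$, and $u_\pm=\log r+O(1)$ if $z=0$. The next lemma is the counterpart of the power laws in \cite{BS,Baxendale}.

\begin{lemma}\label{l:measure}
There is an invariant measure $m$ on $S^*$ such that
\[
m\{\delta\le r\le2\delta\}\le C\delta^{-z}\ \text{ for all }\delta>0,\qquad m\ge c|y|^{-z-d}dy\ \text{ on }\{|y|\le a\}.
\]
\end{lemma}

\begin{proof}
\emph{Existence.} Take $x_i\to0$ in $S^*$ and $\frac12\le\vartheta_i\uparrow1$. Let $m_i$ be the multiple of $\sum_t\vartheta_i^t\,\mathrm{Law}(X_t\mid X_0=x_i)$ that gives unit mass to $\{a/2\le|y|\le a\}$. Since $m_i\ge2^{-n}m_i\K^n$, Assumption~\ref{a:noise}a) bounds $m_i\{r\ge\varepsilon\}$ uniformly in $i$ for each $\varepsilon>0$. A subsequence therefore converges vaguely on $S^*$ to some $m\ne0$. The operator $\K$ preserves $C(S)$ because it preserves polynomials, so it preserves $C_c(S^*)$ by \eqref{e:basic}. For $\varphi\in C_c(S^*)$ and large $i$ we have $m_i(\varphi)=\vartheta_im_i(\K\varphi)$, so $m$ is invariant. By Assumption~\ref{a:noise}a), it dominates a multiple of Lebesgue measure on each set $\{\varepsilon\le|y|\le a\}$. It remains to treat small scales.

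\emph{An identity.} Let $T$ be $\delta^z$, $\log\delta$ or $-\delta^z$ according as $z>0$, $z=0$ or $z<0$. For $v\in\{u_+,u_-\}$ put $\Phi=(v-T)_+$. This function is bounded, vanishes for $r\le c_1\delta$, and is at least $\delta^z/2$ for $r\ge C_1\delta$. Moreover,
\begin{equation}\label{e:tanaka}
\Lie\Phi=\one_{v>T}\,\Lie v+D,\qquad m(\Lie\Phi)=0,
\end{equation}
where $D\ge0$ equals $\K(T-v)_+$ on $\{v>T\}$ and $\K\Phi$ elsewhere.

\emph{Upper estimate.} Take $v=u_+$. By \eqref{e:upm}, the negative part of $\Lie v$ is bounded and vanishes for small $r$. So \eqref{e:tanaka} gives $m(|\Lie\Phi|)\le C$, and hence $m(|\K^n\Phi-\Phi|)\le Cn$. On $\{c_1\delta/2\le r\le c_1\delta\}$ we have $\Phi=0$, while Assumption~\ref{a:noise}a) gives $\K^n\Phi\ge c\delta^z$ for a fixed $n$. This set thus has measure at most $C\delta^{-z}$.

\emph{Lower estimate.} Take $v=u_-$. The nonnegative number $m(D)=-\int_{v>T}\Lie v\,dm$ is, by \eqref{e:upm}, eventually nondecreasing and nonconstant as $\delta\downarrow0$. So $m(D)\ge c$ for small $\delta$. Fix $p_0<p<\min(z,0)$. Then $(T-v)_+\le C\delta^z(r/\delta)^p$, and \eqref{e:basic} gives
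\[
D\le C\delta^z(r/\delta)^p\,\one_{r\ge c\delta}.
\]
By the upper estimate, $\{r>M\delta\}$ contributes at most $CM^{p-z}$ to $m(D)$. For a large fixed $M$ it follows that $m\{c\delta\le r\le M\delta\}\ge c\delta^{-z}$. Invariance and Assumption~\ref{a:noise}a) turn this into the density bound on $\{\delta\le|y|\le2\delta\}$.
\end{proof}

When $z<0$ the measure $m$ is finite, and we write $\mu=m/m(S^*)$.

\subsection{Lower estimates}\label{ss:lower}

\begin{lemma}\label{l:peak}
There is $\varepsilon_0>0$ such that every polynomial $R$ of degree at most $N\ge1$ satisfies
\[
|\partial^\beta R(x)|\le CN^{|\beta|-z}\int_{\varepsilon_0/N\le|y|\le a}|R|\,dm\qquad\text{for }|x|\le\varepsilon_0/N,\ |\beta|\le2 .
\]
\end{lemma}

\begin{proof}
Let $a'=a/\sqrt d$. The trigonometric polynomial $R(a'\sin\phi)\prod_i\cos\phi_i$ has frequencies in $[-2N,2N]^d$. It equals its convolution with $N^d\chi(N\cdot)$ if $\chi$ is a Schwartz function with $\hat\chi=1$ on $[-2,2]^d$. Differentiate this identity and substitute $y=a'\sin\phi$ on each cube where this map is injective. For $|x|\le a'/(2N)$ we obtain
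\[
N^{-|\beta|}|\partial^\beta R(x)|\le CN^d\int_{|y|\le a}|R(y)|\,(1+N|y|)^{-d-|z|-1}\,dy .
\]
The ball $\{|y|\le\varepsilon_0/N\}$ contributes at most $C\varepsilon_0^d$ times the maximum of $|R|$ on it. For small $\varepsilon_0$ this is absorbed using the case $\beta=0$. Outside the ball, $N^d(1+N|y|)^{-d-|z|-1}\le CN^{-z}|y|^{-z-d}$, and Lemma~\ref{l:measure} applies.
\end{proof}

\begin{lemma}\label{l:lower}
For large $\alpha$ we have $U_\alpha\ge\mu(g)+c\alpha^{z}$ if $z<0$, $U_\alpha\ge c/\log\alpha$ if $z=0$, and $U_\alpha\ge c\alpha^{-z}$ if $0<z<2$.
\end{lemma}

\begin{proof}
Let $R=U-g-\Lie V\ge0$ on $S$, with $\deg V\le\alpha$ and $V(0)=0$. Then $R(0)=U$ and $\deg R\le N:=q\alpha$. If $z<0$, Lemma~\ref{l:peak} gives $U-\mu(g)=\mu(R)\ge cN^zU$, and $U\ge\mu(g)>0$.

Let $0\le z<2$. Set $i=1$ if $z<1$ and $i=2$ otherwise. By invariance and Lemma~\ref{l:measure},
\[
m(|x|^i)\le Cm(r^i)<\infty,\qquad m\{|x|\ge\delta\}\le m\{r\ge c\delta\}\le C\,\Omega(\delta),
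\]
where $\Omega(\delta)=\delta^{-z}$ if $z>0$ and $\Omega(\delta)=\log(1/\delta)$ if $z=0$. If $i=1$, then $V$ is integrable and so
\begin{equation}\label{e:identity}
m(U-R)=m(g)>0 .
\end{equation}
If $i=2$, Assumption~\ref{a:noise}c) shows that $m$ is symmetric and that $\K V$ depends only on the even part of $V$, which is integrable. In this case \eqref{e:identity} holds once $R$ is replaced by its even part, and we make this replacement.

Put $J=\int_{|x|\ge\varepsilon_0/N}R\,dm$ and $\delta=\varepsilon/N$ with $\varepsilon\le\varepsilon_0$. Lemma~\ref{l:peak} gives $|U-R(x)|\le CN^{i-z}J|x|^i$ for $|x|\le\delta$. Splitting \eqref{e:identity} at $|x|=\delta$, we find
\[
m(g)\le C\varepsilon^{i-z}J+CU\,\Omega(\delta)-J .
\]
Fixing $\varepsilon$ with $C\varepsilon^{i-z}\le1$ gives $U\ge c/\Omega(\varepsilon/N)$.
\end{proof}

\subsection{From measurable to polynomial auxiliary functions}\label{ss:approx}

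Applying $\K$ preserves inequalities and improves regularity, so it suffices to construct measurable auxiliary functions. We convert them to polynomials with the classical Jackson construction \cite{DL}. Fix a Schwartz function $\chi$, even in each variable, with $\int\chi=1$ and with $\hat\chi$ supported in the unit $\ell^1$-ball.

\begin{lemma}\label{l:jackson}
Let $z<2$, and let $V$ and $\sigma$ be bounded Borel functions with $\K g+\Lie V\le U-\sigma$ on $S^*$. Extend $\K^jV$ by zero to $S$ and put
\[
\Err:=\int_{\mathbb R^d}\big|\Delta^k_{h/\alpha}\K^jV\big|\,|\chi(h)|\,dh .
\]
If $\alpha\ge q^j\deg g$, then $U_\alpha\le U+\sup_{S^*}(\Err+\K\Err-\K^j\sigma)$. If moreover $|V|\le Lr^p$ with $p=\eta$ or $p=z>0$, then
\begin{equation}\label{e:holder}
|\Delta_h^k\K^jV|\le CL|h|^p\ \text{ for all }h,\qquad\text{and so}\qquad \Err\le CL\alpha^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
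The function $Q=\K^jV-(-1)^k\int\Delta^k_{h/\alpha}\K^jV\,\chi(h)\,dh$ is a linear combination of the convolutions $\int\K^jV(\theta+ih/\alpha)\chi(h)\,dh$ with $1\le i\le k$. Each is a cosine polynomial of total degree at most $\alpha$. So $Q$ is a polynomial in $x$ of degree at most $\alpha$, and $|Q-\K^jV|\le\Err$. The polynomial $G=\sum_{t=0}^j\K^tg$ satisfies $g+\Lie G=\K^{j+1}g$. Applying $\K^j$ to the hypothesis gives
\[
g+\Lie(G+Q)\le U-\K^j\sigma+\Err+\K\Err
\]
on the dense set $S^*$, which proves the first claim. For $|h|\le cr$, \eqref{e:holder} follows from Assumption~\ref{a:noise}b). Otherwise, each term of the difference is at most $CL(r+|h|)^p\le CL|h|^p$.
\end{proof}

\subsection{Stable and critical equilibria}\label{ss:stable}

\begin{lemma}\label{l:global}
Let $v\asymp r^p$ with $p>0$, or let $v=\log r+O(1)$. If $\Lie v\le-cr^{p'}$ for small $r$, where $p'>0$, then there is $\tilde v$ with the same size estimate such that $\Lie\tilde v\le-cr^{p'}$ on all of $S^*$.
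\end{lemma}

\begin{proof}
Let $W=\min(v,T)$, where $T>\inf v$ is so low that the hypothesis holds on $\{v<T\}$. Then $\K W\le W$ everywhere, and $\K W\le W-cr^{p'}$ on $\{v<T\}$. On $\{v\ge T\}$ the function $r$ is bounded below, so Assumption~\ref{a:noise}a) gives $\K^nW\le T-c$ for some $n$. Take $\tilde v=\frac1n\sum_{t<n}\K^tW$, for which $\Lie\tilde v=(\K^nW-W)/n$. The size estimate follows from $W/n\le\tilde v\le W$ in the first case, and from the boundedness of $\Lie\ell$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $z\ge0$]
By Lemma~\ref{l:lower}, it suffices to bound $U_\alpha$ from above. This also shows that $\gs=0$.

\emph{The case $z>2$.} Here $\Lambda(2)<0$, so Lemma~\ref{l:global} applies to $H_2$ with $p'=2$. It gives $\K\tilde v\le(1-c)\tilde v$ with $\tilde v\asymp r^2$. Hence $\K^n|x|^2\le\frac12|x|^2$ for some $n$. The polynomial $V=C\sum_{t<n}\K^t|x|^2$ then satisfies $g+\Lie V\le0$ for large $C$.

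\emph{The case $0<z<2$.} Applying Lemma~\ref{l:global} to $u_-$ and rescaling gives $V\asymp r^z$ with $\K g+\Lie V\le0$. Lemma~\ref{l:jackson} yields $U_\alpha\le C\alpha^{-z}$.

\emph{The case $z=0$.} The same argument gives $V_0=\omega\log r+O(1)$ with $\omega>0$ and $\K g+\Lie V_0\le0$. Subtract a constant so that $V_0\le0$. Let
\[
T=\tfrac\omega2\log\alpha,\qquad\Psi(t)=\frac{(t+T)_+^2}{2T},\qquad V=\Psi(V_0).
\]
For $t\le0$ we have $0\le\Psi'(t)\le1$ and $1-\Psi'(t)\le|t|/T$. By \eqref{e:basic}, the increments of $V_0$ have uniformly bounded second moments. Taylor's formula gives
\[
\K g+\Lie V\le\K g+\Psi'(V_0)\Lie V_0+\frac CT\le\frac{|V_0|\,\K g+C}T\le\frac CT .
\]
Also $0\le V\le T/2$, and $V=0$ for $r\le c\alpha^{-1/2}$. Thus $|V|\le CT\alpha^{\eta/2}r^\eta$, and Lemma~\ref{l:jackson} gives $U_\alpha\le C/T+CT\alpha^{-\eta/2}\le C/\log\alpha$.
\end{proof}

\subsection{Unstable equilibria}\label{ss:unstable}

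Let $z=-\kappa<0$, so $\Lambda'(0)>0$. We first show that the Poisson equation has a solution with a logarithmic singularity.

\begin{lemma}\label{l:poisson}
Let $\omega=\mu(g)/\Lambda'(0)$. There is $V_0=\omega\log r+O(1)$ with $\K g+\Lie V_0=\mu(g)$ on $S^*$.
\end{lemma}

\begin{proof}
We use Harris' theorem in the following form \cite{HM}. Suppose $\K H\le\vartheta H+C$ with $H\ge c$ and $\vartheta<1$, and suppose that on each sublevel set of $H$ the $n$-step transition laws, for some $n$, dominate a common nonzero measure. Then the stationary distribution $\mu$ is unique, and $|\K^t\varphi-\mu(\varphi)|\le Ce^{-ct}H$ whenever $|\varphi|\le H$. The hypotheses hold on $S^*$ with $H=H_{z/2}$, by $\Lambda(z/2)<0$ and Assumption~\ref{a:noise}a).

The function $f=\mu(g)-\K g-\omega\Lie\ell$ is $O(r)$. It has mean zero because $\ell$ is integrable by Lemma~\ref{l:measure}. So $B=-\sum_{t\ge0}\K^tf$ satisfies $\Lie B=f$ and $|B|\le CH$. Since $\Lambda(1)>0$, we have $\Lie(\pm B+CH_1)\ge0$ on some set $\{r<r_0\}$. Choose $C'$ so that $\psi=(\pm B+CH_1-C')_+$ vanishes on $\{r\ge r_0\}$. Then $\psi\le\K\psi$ everywhere, so $\psi\le\lim\K^t\psi=\mu(\psi)<\infty$. Thus $B$ is bounded, and $V_0=\omega\ell+B$ works.
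\end{proof}

Truncating the singularity at $r=\delta$ causes an error of order one near that scale. The next lemma repairs such an error at a cost of only $\delta^\kappa$ elsewhere.

\begin{lemma}\label{l:barrier}
For each $\delta>0$ there is a function $0\le W_\delta\le C$, constant on $\{0<r\le c\delta\}$, such that $\Lie W_\delta\le C\delta^\kappa-c\one_{\delta\le r\le2\delta}$.
\end{lemma}

\begin{proof}
If $\delta$ is bounded below, take $W_\delta=0$. For small $\delta$ take
\[
W_\delta=\min\big\{M,\ \delta^{\kappa/2}H_{-\kappa/2},\ -M\delta^\kappa u_+\big\}.
\]
At each point, $\Lie W_\delta$ is at most the Lie derivative of any term attaining the minimum. This is $0$ for the first term, and at most $C\delta^\kappa$ for the third by \eqref{e:upm}. For a large fixed $M$, the second term attains the minimum throughout $\{\delta\le r\le2\delta\}$, and only where $r\le C\delta$. There its Lie derivative is at most $-c(\delta/r)^{\kappa/2}$, because $\Lambda(-\kappa/2)<0$.
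\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $z<0$]
We show that $U_\alpha\le\mu(g)+C\alpha^{-\kappa}$. This identifies $\gs=\mu(g)$, and Lemma~\ref{l:lower} then finishes the proof. The inequality in Assumption~\ref{a:noise}b) persists when $s$ is decreased, so we use it with $\kappa<s<-p_0$. For small $\delta\ge1/\alpha$ put $\sigma=\min\{1,(\delta/r)^s\}$. By \eqref{e:basic},
\begin{equation}\label{e:sigma}
\K\sigma\le C\sigma,\qquad\K^j\sigma\ge c\sigma .
\end{equation}

\emph{Truncation.} Let $V_1=(V_0-\omega\log\delta)_+$. Where $V_1>0$, we have $r\ge c\delta$ and
\[
\Lie V_1-\Lie V_0=\K(\omega\log\delta-V_0)_+\le C\delta^s\K r^{-s}\le C\sigma .
\]
Where $V_1=0$, we have $r\le C\delta$ and $\K g+\Lie V_1\le C\le C\sigma$. Finally, there is $c_0>0$ such that $\Lie V_1=0$ and $\K g\le\mu(g)/2$ for $r<c_0\delta$. Altogether,
\[
\K g+\Lie V_1\le\mu(g)+C\sigma\one_{r\ge c_0\delta}-\tfrac12\mu(g)\one_{r<c_0\delta}.
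\]

\emph{Repair.} Let $W=\sum_{i\ge0}2^{-is}W_{2^ic_0\delta}$. Since $s>\kappa$, Lemma~\ref{l:barrier} gives $\Lie W\le C\delta^\kappa-c\sigma\one_{r\ge c_0\delta}$. Add a large fixed multiple of $W$ to $V_1$, and subtract a constant so that the result $V$ vanishes for $r\le c\delta$. Then
\begin{equation}\label{e:slack}
\K g+\Lie V\le\mu(g)+C\delta^\kappa-c\sigma,\qquad V=\omega\log_+(r/\delta)+O(1).
\end{equation}

\emph{Approximation.} Since $|V|\le C(r/\delta)^\eta$, \eqref{e:holder} gives $\Err\le C(\alpha\delta)^{-\eta}$ everywhere. Now consider a point where $r$ takes a value $\rho\ge\delta$. The function $V-\omega\log(\rho/\delta)$ is a sum of two functions bounded by $C(r/\rho)^{\eta}$ and $C(r/\rho)^{-\eta}$. Assumption~\ref{a:noise}b) gives $|\Delta_h^k\K^jV|\le C(|h|/\rho)^s$ at this point for $|h|\le c\rho$. Using \eqref{e:holder} for larger $h$, we obtain
\[
\Err\le C(\alpha\rho)^{-s}+C\int_{|h|>c\alpha\rho}|h|^\eta|\chi(h)|\,dh\le C(\alpha\rho)^{-s}.
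\]
Therefore $\Err\le C(\alpha\delta)^{-\min(s,\eta)}\sigma$ on $S^*$. Take $\delta=M/\alpha$ with $M$ large and fixed. By \eqref{e:sigma}, the slack $c\K^j\sigma$ from \eqref{e:slack} then dominates $\Err+\K\Err$. Lemma~\ref{l:jackson} gives $U_\alpha\le\mu(g)+C\alpha^{-\kappa}$.
\end{proof}

\section{Logistic examples}\label{s:examples}

\subsection{Rates across the stochastic bifurcation}

The map \eqref{e:logistic} passes from extinction to persistence when $\E\log\lambda_t=0$ \cite{AD}, that is, at $b=e$. Let $\zeta$ be the second root of $b^\zeta=1+\zeta$. It decreases from $1$ at $b=2$, through $0$ at $b=e$, to $-\frac12$ at $b=4$.

\begin{corollary}\label{c:logistic}
For \eqref{e:logistic} with $g(x)=x$, we have $U_1=\gs=0$ if $0<b\le2$. For large $\alpha$,
\[
U_\alpha-\gs\asymp\alpha^{-2|\zeta|}\ \text{ if }2<b\le4,\ b\ne e,\qquad U_\alpha\asymp\frac1{\log\alpha}\ \text{ if }b=e .
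\]
In particular, $\frac1{4\alpha}\le U_\alpha-\frac14\le\frac C\alpha$ if $b=4$.
\end{corollary}

\begin{proof}
If $b\le2$, then $V=Mx$ gives $x+\Lie V\le x-\frac12Mbx^2\le1/(2Mb)$, and we let $M\to\infty$. Otherwise apply Theorem~\ref{thm:main} to Example~\ref{ex:logistic}, where $z=2\zeta$ by \eqref{e:logLambda}. For $b=4$, the unique stationary distribution on $(0,1)$ is the one in Section~\ref{s:motivation}, and Theorem~\ref{thm:exact} gives the explicit lower bound.
\end{proof}

\begin{remark}\label{r:log}
At $b=e$, proving $\gs\le\varepsilon$ with a polynomial requires degree $\exp(c/\varepsilon)$, although the map is quadratic in one variable. The obstruction is specific to polynomials, since $x+\Lie\log x=x+\log(1-x)\le0$.
\end{remark}

\subsection{The role of the noise moments}

Return to $b=4$. Let $E_\alpha$ be the supremum of the stationary means of $X_t$ over all laws of $\lambda_t$ on $[0,4]$ whose moments up to degree $\alpha$ are those of the uniform law. As observed in \cite{BF}, $\frac14\le E_\alpha\le U_\alpha$. If the unknown moments caused the slow convergence, $E_\alpha-\frac14$ would be comparable to $U_\alpha-\frac14$.

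\begin{theorem}\label{thm:moments}
For $\alpha\ge2$ we have $E_\alpha-\frac14\le C\alpha^{-2}\log\alpha$. Hence $(E_\alpha-\frac14)/(U_\alpha-\frac14)\to0$.
\end{theorem}

\begin{proof}
We may assume that $\alpha$ is large. Let $\nu$ be an admissible law of $\lambda_t/4$. The operator $\Lie$ still refers to the uniform law.

\emph{Regularity.} Let $V_0$ be given by Lemma~\ref{l:poisson}. It is even in $\xi$ by its equation, so $Y=V_0+x$ is a function on $(0,1)$ with $x+\Lie Y=\frac14$. Write $Y=\frac\omega2\log(x(1-x))+B$ with $B$ bounded. By \eqref{e:logK},
\[
B(x)=x+\text{const}-\frac\omega2\,\frac{(1-w)\log(1-w)}w+\M B(w).
\]
From \eqref{e:Mder} and $(dw/dx)^2=16(1-w)$ we get, in turn, $|(\M B)'|\le C/w$, $|B'|\le C/(x(1-x))$ and $|(\M B)''|\le C/(w^2(1-w))$. So $Y'$ is locally absolutely continuous and
\begin{equation}\label{e:Yreg}
|Y'|\le\frac C{x(1-x)},\qquad|Y''|\le\frac C{x^2(1-x)^2}+C\big|\log|1-2x|\big| .
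\end{equation}

\emph{Quadrature.} Put $N_1(t)=\nu[0,t]-t$, $N_2(t)=\int_0^tN_1$ and $\rho(t)=\sqrt{t(1-t)}/\alpha+\alpha^{-2}$. We claim that
\begin{equation}\label{e:peano}
|N_1|\le C\rho,\qquad|N_2|\le C\rho^2 .
\end{equation}
We use the Chebyshev--Markov--Stieltjes inequalities \cite{Akhiezer}: if two positive measures share their moments up to degree $2n$, their distribution functions differ at $t$ by at most the integral of $P^2$, for any $P$ of degree at most $n$ with $P(t)=1$. Take $n=\lfloor(\alpha-1)/2\rfloor$ and write $u=\sin^2(\phi_u/2)$ with $\phi_u\in[0,\pi]$. A symmetrized Fej\'er kernel gives such a $P$ with $|P(u)|\le C(1+\alpha|\phi_u-\phi_t|)^{-2}$. Since $\rho(u)\le C\rho(t)(1+\alpha|\phi_u-\phi_t|)$ and $du\le\alpha\rho(u)\,d\phi_u$, we have
\[
\int_0^1P^2\,du\le C\rho(t),\qquad\int_0^1P^2\rho\,du\le C\rho(t)^2 .
\]
Comparing $\nu$ with $du$ gives the first bound in \eqref{e:peano}. For the second, compare the positive measures $C\rho\,du$ and $(C\rho+N_1)\,du$, which share their moments up to degree $\alpha-1$.

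Fix $w\in(0,1]$ and set $f(u)=Y(uw)$, with $Y(0)=Y(1)=-\infty$. Let $\varepsilon=\alpha^{-2}$, and let $\tilde f$ equal $f$ on $[\varepsilon,1-\varepsilon]$ and continue along its tangent lines outside. On the two end intervals, the form of $Y$ and \eqref{e:Yreg} give
\[
\frac\omega2\log\frac{\min(u,1-u)}\varepsilon-C\le f-\tilde f\le C .
\]
These intervals have $\nu$-measure at most $C\varepsilon$ by \eqref{e:peano}. Integrating by parts twice and using \eqref{e:Yreg} and \eqref{e:peano}, we obtain, uniformly in $w$,
\[
\nu(f)-\int_0^1f\,du\le C\varepsilon+\int_\varepsilon^{1-\varepsilon}|f''|\,|N_2|\,du\le C\alpha^{-2}\log\alpha .
\]
For the chain driven by $\nu$ and $0<x<1$, this says that
\begin{equation}\label{e:nu}
x+\E[Y(X_1)-Y(X_0)\mid X_0=x]\le\tfrac14+C\alpha^{-2}\log\alpha .
\end{equation}

\emph{Averaging.} Since $0$ and $1$ both map to $0$, every stationary law of this chain is a mixture of the point mass at $0$ and a stationary law on $(0,1)$. It suffices to treat the latter. As $X_1\le4X_0(1-X_0)$, we have $Y(X_1)-Y(X_0)\le C$. The increments of $\max(Y,-i)$ obey the same bound and have mean zero. Letting $i\to\infty$, Fatou's lemma gives $\E[Y(X_1)-Y(X_0)]\ge0$. Averaging \eqref{e:nu} proves the bound, and the last claim follows from Theorem~\ref{thm:exact}.
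\end{proof}

\subsection{An exactly solvable diffusion}

Our last example lies outside Section~\ref{s:setup}, but displays the same transition in closed form. For $\zeta<1$ consider
\[
dX_t=X_t(1-\zeta-X_t)\,dt+\sqrt2\,X_t\,dW_t\quad\text{on }S=[0,\infty),\qquad g(x)=x .
\]
Here $\Lie V=x^2V''+x(1-\zeta-x)V'$ and $\Lambda(p)=p(p-\zeta)$. Define $U_\alpha$ as before, with a supremum over $S$.

\begin{theorem}
For every $n\ge1$,
\[
U_{2n-1}=\frac{\zeta}{\prod_{i=1}^n(1-\zeta/i)^{-1}-1}\quad\text{if }\zeta\ne0,\qquad U_{2n-1}=\Big(\sum_{i=1}^n\frac1i\Big)^{-1}\quad\text{if }\zeta=0 .
\]
\end{theorem}

\begin{proof}
Let $\varrho$ be the probability measure proportional to $x^{-\zeta}e^{-x}dx$. Since $\Lie x^i=ix[(i-\zeta)x^{i-1}-x^i]$, the functions $\Lie V$ with $\deg V\le2n-1$ are exactly the products $xP$ with $\deg P\le2n-1$ and $\varrho(P)=0$. So $U$ is feasible if and only if some $R\ge0$ of degree at most $2n$ has $R(0)=U$ and $\varrho((U-R)/x)=1$. The $n$-point Gauss rule for $\varrho$, with nodes $x_i$ and weights $w_i$, turns this into
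\[
1=\sum_iw_i\frac{U-R(x_i)}{x_i}\le U\sum_i\frac{w_i}{x_i}.
\]
Equality holds for $R=UP_n^2$, where $P_n=\sum_{i=0}^n(-1)^i\binom nix^i/\varrho(x^i)$ is the Laguerre polynomial vanishing at the nodes. Finally,
\[
\sum_i\frac{w_i}{x_i}=\varrho\Big(\frac{1-P_n}x\Big)=\sum_{i=1}^n\binom ni\frac{(-1)^{i-1}}{i-\zeta}=\frac1\zeta\Big(\prod_{i=1}^n\frac i{i-\zeta}-1\Big)
\]
by partial fractions. The case $\zeta=0$ follows by taking the limit in the last identity.
\end{proof}

Thus $U_{2n-1}$ approaches $\max(-\zeta,0)$ at the rate $n^{-|\zeta|}$, or $1/\log n$ if $\zeta=0$. The exponent is half of that in Corollary~\ref{c:logistic}, in keeping with the fact that the first Gauss node now has size $1/n$ rather than $1/n^2$.

\section{Conclusion}\label{s:conclusion}

For the systems considered here, the linearization at one equilibrium determines how quickly polynomial bounds on a global average converge. This limitation carries over to the data-driven method of \cite{BF}, since it is present even when EDMD recovers the Lie derivative exactly. Near a stochastic bifurcation, raising the degree gains very little.

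Several questions remain. Theorem~\ref{thm:main} does not cover the borderline $z=2$, and we do not know whether $\alpha(U_\alpha-\frac14)$ has a limit for the logistic map. We expect similar laws for diffusions on compact sets and for invariant subspaces in place of equilibria, but have not proved them. Finally, Lemma~\ref{l:poisson} and Remark~\ref{r:log} suggest adding the logarithm $\ell$ to the dictionary, and it would be useful to know the rate that results.

\end{document}
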